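# One Traffic Trace Suffices for Polylogarithmic Lifetime Loss in Fixed-Power Sensor Networks with Random Traffic

Claude

*Autonomous unpublished manuscript*

***Abstract*— Hou and Shi showed that fixed routing weights maximize the lifetime of a sensor network when the time average of every source equals a known rate. With random traffic and finite batteries, fixed weights can fall short of a clairvoyant router by the square root of the lifetime. We ask how much of this loss is unavoidable. We consider directed single-sink networks of $N$ nodes with fixed transmit powers, where receiving costs no more than transmitting and each node either generates traffic or has one outgoing link. Traffic consists of independent bounded events with a time-invariant law. Let $\omega$ be a number of slots in which each source generates, on average, at least one maximum-size event per outgoing link. Let $M$ be $N$ plus the mean total traffic in $\omega$ slots. (1) Given one independent traffic trace, five times as long as the nominal lifetime, a causal algorithm loses only $O(\omega\log^2 M)$ slots in expectation, for every topology and all battery sizes. A loss of $\Omega(\omega\log M)$ can be unavoidable. (2) Without a trace or rate estimates, the loss is $O(\omega M\log(M/\delta))$ with probability $1-\delta$, and this is optimal in $M$ up to logarithmic factors. (3) With per-link power control, a square-root loss can be unavoidable already for three nodes.**

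***Index Terms*— Network lifetime, flow routing, variable bit rate, online algorithms, regret, wireless sensor networks.**

## I. Introduction

The lifetime of a two-tier sensor network ends when one of its *aggregation and forwarding nodes* (AFNs) exhausts its battery. For constant source rates, the best routing is given by a linear program (LP) [2]. Hou and Shi [1] treated variable rates. They solve the LP for the average rates and let every AFN split its traffic in the resulting proportions. They showed that these fixed weights are optimal when the averages are known, and lose a fraction at most $2\varepsilon/(1-\varepsilon)$ of the lifetime when the averages are known to within a fraction $\varepsilon$.

Their optimality proof identifies the average of a source over the lifetime with its mean. For random traffic the two differ, and fixed weights can lose $\Omega(\sqrt{\bar T})$ slots, where $\bar T$ is the nominal lifetime given by the LP (Example 1). The question behind [1] therefore remains: how close can a router that does not know the future traffic come to one that does, and what must it know about the sources?

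General results on online allocation give two kinds of answer. Some have a logarithmic dependence on the network size, but a loss that grows with the square root of the horizon [3]. Others have a loss independent of the horizon, but with constants that depend on the dimension and the constraint matrix [6]–[9]. Our main result removes the dependence on the horizon and keeps the dependence on the network size polylogarithmic.

We assume fixed transmit powers, independent bounded traffic events with a time-invariant law, and that every AFN with a choice of next hop is itself a source. Section II gives the details and defines $\omega$ and $M$. If the degrees are bounded and the mean rates lie between two positive constants, then $\omega=O(1)$ and $M=O(N)$.

- **With one independent trace** of $5\bar T$ slots, the expected loss is $O(\omega\log^2M)$ slots (Theorem 1). No connectivity, symmetry or non-degeneracy condition is needed. Even with the traffic law known exactly, some networks force a loss of $\Omega(\omega\log M)$ (Theorem 4).
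- **With no trace and no estimates**, given only $\omega$ and a bound on $M$, the loss is $O(\omega M\log(M/\delta))$ with probability $1-\delta$ (Theorem 2). Without a trace, some networks with $\omega=5$ and $M=O(N)$ force a loss of $\Omega(N/\log^2N)$, even given estimates with error $\varepsilon=O(N^{-1}\log^{3/2}N)$ (Theorem 3). A trace thus reduces the worst-case loss from nearly linear to polylogarithmic.
- **With per-link power control**, as allowed in [1], no bound of this kind exists. For every large $\bar T$ there is a three-node network on which every causal router loses $\Omega(\sqrt{\bar T})$ slots in expectation (Theorem 5).

The idea of the main algorithm is to plan on the trace itself, with its noise, instead of on its average. We subtract a fixed margin from every link of the plan, use the resulting weights for half of the remaining lifetime, and repeat. The analysis shows that two independent traffic realizations leave nearly the same minimum slack on the cuts entered by any given set of links. The difference is paid for partly by the margins on those links and partly by a logarithmic number of slots.

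Section II presents the model. Section III treats routing with a trace, and Section IV routing without one. Section V gives two lower bounds for known traffic laws. Section VI discusses related work, and Section VII concludes.

## II. Network and Energy Models

### A. Network and Traffic Model

There is a set $\mathcal N$ of $N\ge2$ AFNs and a base station $B$ with unlimited energy. They are joined by an arbitrary set of directed links, and every AFN has a path to $B$. AFN $i$ has $\Delta_i$ outgoing links.

Time is slotted. The traffic of a slot is the sum of finitely many *events*. An event is a random vector in $\mathbb R_+^{\mathcal N}$ whose coordinates sum to at most $1$, such as a report of random size from one micro sensor. All events are independent, and every slot has the same list of event distributions. Let $\bar g_i$ be the mean traffic per slot at AFN $i$, and let $G(t)$ be the cumulative traffic vector of the first $t$ slots.

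AFN $i$ is a *source* if $\bar g_i>0$, and a *pure relay* otherwise. There is at least one source, and the router knows which AFNs are sources. We assume that every pure relay has exactly one outgoing link. We fix a positive integer $\omega$ and define $M$ so that

$$\omega\bar g_i\ge\Delta_i\ \text{ for every source } i,\qquad M=N+\omega\sum_i\bar g_i. \tag{1}$$

### B. Energy Model and Lifetime

AFN $i$ starts with energy $e_i$. It spends $c_i>0$ per unit transmitted on any of its links and $\rho$ per unit received, where $0\le\rho\le c_i$. Only Theorem 5 uses link-dependent costs.

A nonnegative link flow $f$ *routes* a volume vector $b\ge0$ if $\mathrm{out}_i(f)=\mathrm{in}_i(f)+b_i$ for all $i$. Volume vectors always vanish on pure relays. Put

$$\gamma_i=\frac{c_i}{c_i+\rho}\in[\tfrac12,1],\qquad u_i=\frac{e_i}{c_i+\rho},\qquad \mathrm{ld}_i(f)=\mathrm{in}_i(f)+\gamma_ib_i .$$

The energy constraint at $i$ is then $\mathrm{ld}_i(f)\le u_i$. We call $b$ *feasible* for $u$ if some flow routes it under these constraints. Cancelling cycles makes such a flow acyclic.

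Data is divisible and must reach $B$ in the slot in which it is generated. The *lifetime* $T$ of a router is the number of slots that it serves completely without exceeding any battery. A router is *causal* if its decision in a slot does not depend on later traffic.

The *clairvoyant lifetime* $T^*$ is the largest $t$ for which $G(t)$ is feasible, and the *loss* is $T^*-T$. The *nominal lifetime* $\bar T$ is the largest real $t$ for which $t\bar g$ is feasible. A *trace* is an independent sample of the traffic process. A router that knows the traffic law can generate a trace for itself.

Vector inequalities are coordinatewise, and all hidden constants are absolute.

*Example 1:* Let $\rho=0$ and $c_i=1$. AFNs $a$ and $b$ have energy $U$, are linked to $B$, and generate independent Bernoulli$(1/2)$ traffic. A third AFN with ample energy generates one unit per slot and is linked to $a$ and $b$. Then $\bar T=U$. Take $U$ to be a large square, and consider fixed weights that send, say, at least half of the third AFN's data to $a$. By the central limit theorem, the event

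$$G_a(U-\sqrt U)>(U+\sqrt U)/2,\qquad G_a(U)+G_b(U)\le U$$

has probability bounded away from zero. On this event $T<U-\sqrt U$ and $T^*\ge U$. □

## III. Flow Routing with a Given Trace

### A. Preliminary

We group the slots into *frames* of $\omega$ slots. Our algorithms change weights only between frames, and a loss of $y$ frames is a loss of less than $\omega(y+1)$ slots. In the analysis of both algorithms we therefore measure time in frames and take $\omega=1$. Then $\bar g_i\ge\Delta_i\ge1$ for every source. Write $\Lambda=\sum_i\bar g_i$. The number of links is at most $M=N+\Lambda$.

We use the Chernoff bound in the following form. A sum of independent $[0,1]$ variables with mean $\mu$ deviates from $\mu$ by more than $\varepsilon\mu$ with probability at most $2\exp(-\varepsilon^2\mu/3)$, for $0<\varepsilon\le1$.

A *cut* is a pair $K=(S,R)$ of disjoint subsets of $\mathcal N$ such that

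1. every link leaving a node of $S$ ends in $S\cup R$;
2. every pure relay whose link ends in $S\cup R$ belongs to $S$.

Define

$$b(K)=\sum_{i\in S}b_i+\sum_{i\in R}\gamma_ib_i,\qquad u(K)=\sum_{i\in R}u_i,\qquad s(K;b)=u(K)-b(K).$$

We call $s(K;b)$ the *slack*. Let $W(K)$ be the set of links from $\mathcal N\setminus S$ into $S\cup R$. By condition 2, all these links leave sources. Also, $\bar g(K)$ is either $0$ or at least $1/2$. For a set $J$ of links, $f(J)$ denotes the total flow on $J$.

*Lemma 1:* (a) If $f$ routes $b$, then every cut satisfies

$$\sum_{i\in R}\mathrm{ld}_i(f)=b(K)+f(W(K)). \tag{2}$$

(b) If $D\ge0$ and $s(K;b)\ge-D$ for every cut, then some feasible $b'\le b$ has $\sum_i(b_i-b_i')\le3D$. In particular, $b$ is feasible if and only if all its slacks are nonnegative.

*Proof:* (a) The flow on links ending in $S\cup R$ equals $\sum_{i\in S}\mathrm{out}_i(f)+f(W(K))$. Flow balance on $S$ gives $\sum_{i\in R}\mathrm{in}_i(f)=\sum_{i\in S}b_i+f(W(K))$, which is (2).

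(b) Suppose that a pair satisfies only condition 1. Moving a violating relay into $S$ preserves condition 1 and does not increase the slack. So the hypothesis holds for all pairs satisfying condition 1.

Taking $S=\emptyset$ gives $\sum_i(\gamma_ib_i-u_i)_+\le D$. Hence replacing $b_i$ by $b_i''=\min\{b_i,u_i/\gamma_i\}$ removes at most $2D$ in total.

Now take a maximum flow to $B$ with supplies $b''$ and with inflow at $i$ limited to $u_i-\gamma_ib_i''$. Split each node into a receiving half and a transmitting half, and apply the max-flow min-cut theorem. The undelivered volume is the maximum of $-s(K;b'')$ over pairs satisfying condition 1, which is at most $D$. The delivered volumes form $b'$. ■

For an acyclic link vector $z\ge0$, *forwarding by the weights of $z$* means that AFN $i$ sends the fraction $z_{ik}/\mathrm{out}_i(z)$ of everything it holds to $k$. This is the rule of Hou and Shi [1]. It is linear, so the total flow depends only on the total volume.

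*Lemma 2:* If $b_i+\mathrm{in}_i(z)\le\mathrm{out}_i(z)$ for all $i$, then forwarding $b$ by the weights of $z$ delivers it with a flow $x\le z$.

*Proof:* Use induction in topological order. At AFN $i$ we have $\mathrm{out}_i(x)=b_i+\mathrm{in}_i(x)\le\mathrm{out}_i(z)$, so $x_{ik}\le z_{ik}$ for all $k$. An AFN with $\mathrm{out}_i(z)=0$ has nothing to send. ■

### B. The Algorithm

The algorithm works in phases. At the start of a phase, $u$ denotes the residual capacities, and $G'(\theta)$ the cumulative volume of the first $\theta$ unread frames of the trace.

*Algorithm 1:* **(One Phase of Routing from a Trace)**

1. Let $\tau'$ be the largest integer for which $G'(\tau')$ is feasible. Stop if $\tau'<2$. Put $h=\tau'/5$ and $n=\lfloor\tau'/2\rfloor$.
2. Let $\theta'$ be the largest integer $\theta\le3\tau'/2$ for which some feasible $b\le G'(\theta)$ has $\sum_i(G_i'(\theta)-b_i)\le h/2$. Take such a $b$ for $\theta'$, and an acyclic flow $f$ that routes it with $\mathrm{ld}(f)\le u$.
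3. Put $z_{ik}=(f_{ik}-h)_+$ if $i$ is a source, and $z_{ik}=f_{ik}$ if $i$ is a pure relay.
4. Forward the next $n$ frames of real traffic by the weights of $z$. Discard $\lfloor3\tau'/2\rfloor$ frames of the trace and start a new phase.

Steps 1 and 2 are binary searches over LPs. If the algorithm stops, exhausts the trace, or leaves an AFN with data but no weights, we count its lifetime as ended.

### C. Analysis

Within a phase, $G(\theta)$ is the real traffic counted from the start of the phase. Let $\tau$ and $\tau^*$ be the nominal and clairvoyant lifetimes for the residual capacities $u$. For an integer $\ell\ge0$, consider two conditions.

**(A)** Over every interval of $m$ frames among the first $2\tau$, with $m\ge\tau/3$ or $m=\ell$, each of $G$ and $G'$ increases by between $0.9m\bar g$ and $1.1m\bar g$.

**(B)** For every integer $\theta\in[\tau/2,2\tau]$, every cut $K$ and every $J\subseteq W(K)$, there is a cut $K'$ with $J\subseteq W(K')$ and

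$$s(K';G'(\theta))\le s(K;G(\theta))+\frac{\tau(|J|+1)}{36}+0.9\,\ell\,\bar g(K). \tag{3}$$

The same statement holds with $G$ and $G'$ exchanged.

The next lemma is deterministic. It bounds the harm that one phase does to a clairvoyant router that takes over afterwards.

*Lemma 3:* Suppose that $\tau\ge1000$, that $\ell\le\tau/10$, and that (A) and (B) hold. Then the phase is completed within the batteries. The lifetimes $\tau_+$ and $\tau_+^*$ at the start of the next phase satisfy

$$\tau_+\le0.6\tau,\qquad n+\tau_+^*\ge\tau^*-2\ell .$$

*Proof:* By (A), both $\tau^*$ and $\tau'$ lie in $[0.9\tau,1.12\tau]$. Hence $h\ge\tau/6$ and $0.45\tau-1\le n\le0.56\tau$.

**Step 1 (the phase is completed).** Since $\theta'\ge\tau'$, every source satisfies

$$b_i-\Delta_ih\ge0.9\tau'\bar g_i-h/2-\Delta_ih\ge0.6\tau'\bar g_i\ge G_i(n).$$

Thus $\mathrm{out}_i(z)\ge\mathrm{in}_i(f)+b_i-\Delta_ih\ge\mathrm{in}_i(z)+G_i(n)$. At a pure relay, $\mathrm{out}_i(z)=\mathrm{in}_i(f)\ge\mathrm{in}_i(z)$.

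By Lemma 2, the phase routes $G(n)$ with a flow $x\le z$, and $\mathrm{ld}(x)\le\mathrm{ld}(f)\le u$. Let $u_+=u-\mathrm{ld}(x)$. By (2), $u_+(K)\le u(K)-0.9n\bar g(K)$ for every cut. Therefore $\tau_+\le\tau-0.9n\le0.6\tau$.

**Step 2 (the plan reaches far enough).** Put $\theta_1=\tau^*-\ell$. Apply the exchanged form of (B) with $\theta=\tau^*$ and $J=\emptyset$. All slacks of $G(\tau^*)$ are nonnegative, so every cut satisfies

$$s(K;G'(\tau^*))\ge-\tau/36-0.9\ell\bar g(K).$$

By (A), it follows that $s(K;G'(\theta_1))\ge-\tau/36$. By Lemma 1(b), $G'(\theta_1)$ becomes feasible after removing a volume of at most $\tau/12\le h/2$. Since $\theta_1\le3\tau'/2$, we get $\theta'\ge\theta_1$. Using (2), every cut $K'$ now satisfies

$$s(K';G'(\theta_1))\ge s(K';b)-h/2\ge f(W(K'))-h/2. \tag{4}$$

**Step 3 (the flow already sent does little harm).** Put $\theta_2=\tau^*-2\ell$, so that $\theta_2\ge0.7\tau\ge n$. We show that $G(\theta_2)-G(n)$ is feasible for $u_+$. By (2), its slack on a cut $K$ with respect to $u_+$ is

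$$s(K;G(\theta_2))-x(W(K)). \tag{5}$$

Let $J$ be the set of links of $W(K)$ on which $x$ is positive. If $J=\emptyset$, then (5) is nonnegative because $\theta_2\le\tau^*$.

Otherwise, the links of $J$ leave sources, so $f(J)\ge x(J)+h|J|$. Let $K'$ be the cut given by (B) for $\theta_1$, $K$ and $J$. Applying (A), (3) and (4) in turn gives

$$\begin{aligned}
s(K;G(\theta_2))&\ge s(K;G(\theta_1))+0.9\ell\bar g(K)\\
&\ge s(K';G'(\theta_1))-\tau|J|/18\\
&\ge x(J)+h|J|-h/2-h|J|/3\ \ge\ x(J).
\end{aligned}$$

So (5) is nonnegative for every cut, and Lemma 1 gives $n+\tau_+^*\ge\theta_2$. ■

It remains to establish (B). A union bound over cuts would cost a factor of $N$. We instead take the union over the sets $J$, whose number is paid for by the margins, and handle the cuts by concentration.

We use Talagrand's inequality [15] in the following form. If $F$ is concave and $\lambda$-Lipschitz in the Euclidean norm, and $\sigma$ is a vector of independent uniform signs, then

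$$\Pr\{|F(\sigma)-\mathrm{median}\,F|>r\}\le4\exp\big(-r^2/(16\lambda^2)\big). \tag{6}$$

*Lemma 4:* Fix $u$, and let $G$ and $G'$ be independent copies of the traffic process. Let $L\ge\ln M$ be an integer, and suppose that $\tau\ge2\cdot10^4L$. With probability at least $1-20M\tau^2e^{-L}$, conditions (A) and (B) hold with $\ell=1440L$. If $\tau\ge2\cdot10^5\Lambda L$, they hold with $\ell=0$ on the same event.

*Proof:* Every nonempty interval in (A) has at least $300L$ frames. By the Chernoff and union bounds, (A) fails with probability at most $16N\tau^2e^{-L}$.

Fix $\theta\in[\tau/2,2\tau]$, a set $J$ of links, and a value $a\in\{\frac12,1,2,4,\dots\}$ with $a<2\Lambda$. Define

$$Z(b)=\min\{s(K;b):\ J\subseteq W(K),\ \bar g(K)\le a\},$$

ignoring choices for which there is no such cut.

Let $X_j$ be the events in the first $\theta$ frames of $G$, and let $X_j'$ be their counterparts in $G'$. For independent uniform signs $\sigma_j$, put

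$$G^\sigma=\sum_j\Big(\frac{X_j+X_j'}2+\sigma_j\frac{X_j-X_j'}2\Big).$$

The pair $(G^\sigma,G^{-\sigma})$ has the same law as $(G(\theta),G'(\theta))$, and its sum does not depend on $\sigma$.

Condition on all $X_j$ and $X_j'$, and suppose that this sum is at most $4.4\tau\bar g$, as (A) implies. The function $\sigma\mapsto Z(G^\sigma)$ is a minimum of affine functions. Since $X_j(K)$ and $X_j'(K)$ lie in $[0,1]$, the squared gradient norm of each of these functions is

$$\frac14\sum_j\big(X_j(K)-X_j'(K)\big)^2\le\frac14\sum_j\big(X_j(K)+X_j'(K)\big)\le1.1\tau a .$$

Apply (6) to both $\sigma$ and $-\sigma$, with $r^2=17.6\,\tau a(|J|+1)L$. The probability that (A) holds and $|Z(G(\theta))-Z(G'(\theta))|>2r$ is then at most $8e^{-(|J|+1)L}$.

There are at most $2\tau$ values of $\theta$ and $3M$ values of $a$. Moreover $\sum_Je^{-|J|L}\le(1+1/M)^M\le e$. The total additional failure probability is thus at most $131M\tau e^{-L}\le4M\tau^2e^{-L}$.

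Suppose that nothing fails, and let $K$ and $J\subseteq W(K)$ be given. If $\bar g(K)=0$, take $K'=K$. Otherwise choose $a$ with $\bar g(K)\le a<2\bar g(K)$, and let $K'$ attain $Z(G'(\theta))$. Then

$$\begin{aligned}
s(K';G'(\theta))-s(K;G(\theta))\le2r&\le12\sqrt{\tau(|J|+1)\,\bar g(K)L}\\
&\le\frac{\tau(|J|+1)}{36}+1296L\,\bar g(K).
\end{aligned}$$

This is (3) with $\ell=1440L$. If $\tau\ge2\cdot10^5\Lambda L$, the square-root term is itself at most $\tau(|J|+1)/36$, which is (3) with $\ell=0$. The exchanged statement follows by symmetry. ■

*Theorem 1:* In the model of Section II, run Algorithm 1 with a trace of at least $5\bar T$ slots. For every $\delta\in(0,1/2]$, with probability at least $1-\delta$,

$$T^*-T=O\big(\omega\log M\,\log(M/\delta)\big).$$

Consequently, $E[T^*-T]=O(\omega\log^2M)$.

*Proof:* We work in frames and first suppose that the trace is infinite. The number of trace frames that a phase reads is a stopping time, because $\lfloor3\tau'/2\rfloor\ge\tau'+1$. The number of real frames that it serves is determined by the trace. Hence, given the history at the start of a phase, $u$ is fixed and $G,G'$ are independent copies of the traffic process.

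Put $L_0=\ln(M/\delta)$ and $L(\tau)=\lceil\ln(20M\tau^3/\delta)\rceil$. For a large constant $C$, let $\tau_0=CL_0$ and $\tau_1=CML_0$. Then $\tau\ge\tau_0$ implies $\tau\ge2\cdot10^4L(\tau)$, and $\tau\ge\tau_1$ implies $\tau\ge2\cdot10^5\Lambda L(\tau)$.

Call a phase *regular* if it has $\tau\ge\tau_0$, and every earlier phase was completed and multiplied the nominal lifetime by at most $0.6$. Regularity is determined by the history. By Lemma 4 with $L=L(\tau)$, a regular phase fails (A) or (B) with conditional probability at most $\delta/\tau$. On every sample path, the values $1/\tau$ of the regular phases sum to at most $2.5/\tau_0$. So with probability at least $1-\delta/2$, no regular phase fails.

On this event, Lemma 3 shows that the phases stay regular until $\tau<\tau_0$. Track the elapsed time plus $\tau^*$, which initially equals $T^*$. Phases with $\tau\ge\tau_1$ do not decrease this quantity. There are $O(\log M)$ phases with $\tau_0\le\tau<\tau_1$, and each decreases it by at most $2880L(\tau)=O(L_0)$.

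When first $\tau<\tau_0$, some cut has $\bar g(K)\ge1/2$ and $u(K)<\tau_0\bar g(K)$. By the Chernoff bound, the next $\lceil2\tau_0\rceil$ frames violate this cut with probability at least $1-\delta/2$. Then $\tau^*=O(L_0)$, and the total loss is $O(L_0\log M)$ frames.

The regular phases read at most $1.68\bar T/(1-0.6)=4.2\bar T$ frames of the trace, so the stated length suffices. The algorithm does not depend on $\delta$, so integrating the tail bound gives the expectation. ■

## IV. Flow Routing with Unknown Average Rate

### A. Analysis

The router now knows only the network, $\omega$, $\delta$ and an upper bound on $M$, which we again call $M$. We work in frames and put

$$L=\ln(M/\delta),\qquad\varepsilon=\frac1{200M},\qquad t_1=\lceil C_1M^2L\rceil,$$

where $C_1$ is a large absolute constant.

The *learning rule*, started with capacities $u$, is as follows. For the first $\lceil C_2L\rceil$ frames, each source uses a fixed flow that would be optimal if it were the only source. After that, the rule works in blocks, each of which doubles the time elapsed since the start. A block uses the weights of an optimal acyclic flow for $u$ and the empirical mean rates since the start. The constant $C_2$ is chosen large after $C_1$.

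*Lemma 5:* Let $u$ have nominal lifetime $\tau>0$. There is a deterministic $D=O(ML)$ such that the following holds with probability at least $1-\delta/10$. For all $t\le2t_1$, we have $G(t)\ge(t-D)\bar g$, and the load that the learning rule incurs in $t$ frames is at most $(t+D)u/\tau$.

*Proof:* By the Chernoff and union bounds, with the stated probability every interval of $m$ frames among the first $2t_1$ has volume within $O(\sqrt{mL}+L)\bar g$ of $m\bar g$. This gives the first claim.

In the initial frames, source $i$ generates $O(L)\bar g_i$. Since the volume $\tau\bar g_i$ at $i$ alone is feasible, these frames cause a total load of $O(NL)u/\tau$.

For a block starting at time $v$, the empirical rates lie within a factor $1\pm\eta$ of $\bar g$, where $\eta=O(\sqrt{L/v})$ and $\eta\le1/2$. The block's flow therefore routes at least $\frac{1-\eta}{1+\eta}\tau\bar g$ with load at most $u$. By Lemma 2 applied to a multiple of this flow, the first $m\le v$ frames of the block cause a load of at most $(m+O(\sqrt{vL}))u/\tau$. The error terms form a geometric series with sum $O(\sqrt{t_1L})=O(ML)$. ■

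*Algorithm 2:* **(Routing Without Prior Information)**

1. Run the learning rule for $t_1$ frames, and let $\hat g$ be the empirical mean rate vector.
2. While $t_1\hat g$ is feasible for the residual capacities, run a phase of Algorithm 1 with the artificial trace $G'(\theta)=\theta\hat g$.
3. Restart the learning rule with the residual capacities and run it to the end.

*Theorem 2:* In the model of Section II, for $\delta\in(0,1/2]$, Algorithm 2 satisfies $T^*-T=O(\omega M\log(M/\delta))$ with probability at least $1-\delta$.

*Proof:* We use fewer than ten events, each failing with probability at most $\delta/10$. One consequence of the Chernoff bound is needed twice. For capacities with nominal lifetime $\tau$, there is a time $t^+=\tau+O(\sqrt{\tau L}+L)$ at which, with such probability,

$$\tau\bar g_i<G_i(t^+)\le\big(\tau+O(\sqrt{\tau L}+L)\big)\bar g_i\quad\text{for all sources } i. \tag{7}$$

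The clairvoyant lifetime is then less than $t^+$.

**Stage 1.** If $\bar T\le t_1+D$, Lemma 5 gives $T\ge\bar T-D-1$, and (7) gives $T^*\le\bar T+O(ML)$. The theorem follows in this case.

Otherwise put $\eta=(t_1+D)/\bar T<1$. The capacities after Stage 1 satisfy $u_+\ge(1-\eta)u$, so $(1-\eta)G(T^*)$ is feasible for $u_+$. Since $\bar T\ge M^2L$, (7) gives $G(T^*)\le(1+O(1/M))\bar T\bar g$. With Lemma 5, this yields $\eta G(T^*)\le G(t_1)+D'\bar g$ for a deterministic $D'=\Theta(ML)$. Thus

$$G(T^*)-G(t_1)-D'\bar g\le(1-\eta)G(T^*). \tag{8}$$

Let $t_2$ be the first time after $t_1$ at which $G(t_2)-G(t_1)$ is infeasible for $u_+$. This is a stopping time, so with the required probability the next $\lceil2D'\rceil$ frames bring at least $D'\bar g$. If $T^*\ge t_2+\lceil2D'\rceil$, then (8) would make $G(t_2)-G(t_1)$ feasible, which is a contradiction. So Stage 1 costs a clairvoyant successor $O(ML)$ frames.

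**Stage 2.** By the choice of $C_1$, we may assume that $\hat g$ lies within a factor $1\pm\varepsilon$ of $\bar g$. Every phase then has $\tau\ge t_1/2$. With conditional probability at least $1-8N\tau^2\exp(-\varepsilon^2\tau/9)\ge1-\delta/\tau$, every interval of at least $\tau/3$ frames among the next $2\tau$ has volume within a factor $1\pm\varepsilon$ of its mean.

In that case (A) holds with $\ell=0$. Condition (B) holds with $\ell=0$ and $K'=K$, because the two slacks differ by at most $4\varepsilon\tau\Lambda\le\tau/50$. We sum the failure probabilities over regular phases as in Theorem 1. By Lemma 3, Stage 2 loses nothing.

**Stage 3.** This stage starts with $\tau\le2t_1$. By Lemma 5 it lasts at least $\tau-D-1$ frames. By (7), a clairvoyant router would last at most $\tau+O(ML)$ frames. ■

### B. Lower Bound

The nearly linear dependence on $M$ cannot be avoided. In the constructions of Theorems 3 and 4, time is measured in slots, $\rho=0$ and $c_i=1$. AFNs whose energy is not specified have so much that it never matters.

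*Theorem 3:* For every large $m$, there is a network with $N=4m+3$ AFNs and a family of traffic laws with $\omega=5$ and $M=O(N)$, such that the following holds for all sufficiently large batteries. The mean rates of all the laws lie within a fraction $O(N^{-1}\log^{3/2}N)$ of one known estimate. Yet every causal router without a trace loses $\Omega(N/\log^2N)$ slots with probability at least $2/5$ under some law in the family.

*Proof:* **Step 1 (the network).** There are two pools, each with $m$ sources and a hub. Pool source $i$ generates Bernoulli$(p_i)$ traffic. It is linked to a private relay with energy $U/2$ and to its hub, which has energy $HU$. The private relays and the hubs are pure relays linked to $B$. One further source $s$ generates one unit per slot and is linked to both hubs.

Choose an even $k=O(\log m)$ with $2^k\ge100m$. Consider the Binomial$(k,1/2)$ law of a variable $j$, conditioned on $j$ being even or on $j$ being odd. The two laws differ by $2^{1-k}(-1)^j\binom kj$. Let $\mu_+\ge\mu_-$ be the two means of $(j-k/2)_+$. The second difference of this function is the indicator of $j=k/2-1$, so

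$$\mu_+-\mu_-=2^{1-k}\binom{k-2}{k/2-1}=\Omega(k^{-1/2}).$$

Put $\eta=4/(m(\mu_+-\mu_-))=O(\sqrt k/m)$ and $H=m\eta\mu_+-1$.

Declare a uniformly random pool *heavy* and the other *light*. Set $p_i=\frac12+\eta(j_i-k/2)$. The $j_i$ are drawn independently, from the law giving $\mu_+$ in the heavy pool and from the other law in the light pool. Every $p_i$ is within $O(k^{3/2}/m)$ of $1/2$, and hence lies in $[0.4,0.6]$.

**Step 2 (the cost of using the heavy hub).** For a pool, let $Q=\sum_i(p_i-\frac12)_+$. Its mean is $H+1$ in the heavy pool and $H-3$ in the light pool, and its variance is $O(k^3/m)$.

By time $t$, a pool must send at least $V(t)=\sum_i(G_i(t)-U/2)_+$ through its hub. As $U\to\infty$, $V(U)/U$ tends to $Q$ in probability. So for large $m$ and $U$, with probability at least $0.95$,

$$V_{\rm heavy}(U)>HU,\qquad V_{\rm light}(U)+U\le HU .$$

On this event the light hub can carry all the data of $s$. Hence $T^*$ is the last $t$ with $V_{\rm heavy}(t)\le HU$, and $T^*\ge U/2-1$.

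Suppose that a router sends a volume $x$ from $s$ to the heavy hub during its lifetime. Then

$$V_{\rm heavy}(T)+x\le HU<V_{\rm heavy}(T^*+1)\le V_{\rm heavy}(T)+m(T^*+1-T).$$

Its loss therefore exceeds $x/m-1$.

**Step 3 (the heavy pool cannot be recognized early).** Let $t_0=\lfloor1/(5k\eta^2)\rfloor=\Omega(m^2/k^2)$, and let $P_p$ be the law of $t_0$ independent Bernoulli$(p)$ variables $y_t$. Differentiating the product $k$ times gives

$$\frac{\partial_p^kP_p(y)}{P_p(y)}=k!\sum_{|A|=k}\ \prod_{t\in A}\frac{y_t-p}{p(1-p)} .$$

The summands are orthogonal under $P_p$. For $p\in[0.4,0.6]$, the Cauchy–Schwarz inequality therefore gives $\|\partial_p^kP_p\|_1\le(5kt_0)^{k/2}$.

For one source, the laws of the first $t_0$ slots in the heavy and light cases differ by $2^{1-k}$ times a $k$-th finite difference of $P_p$ with step $\eta$. Their total variation distance is thus at most $2^{-k}\eta^k(5kt_0)^{k/2}\le2^{-k}$. Summed over the $2m$ sources, the distance between the two choices of heavy pool is at most $0.02$.

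Consider the hub that receives more from $s$ in the first $t_0$ slots, with ties broken arbitrarily. It is the heavy hub with probability at least $0.49$. So with probability at least $0.44$, either the router dies before $t_0$ and loses at least $U/2-1-t_0$, or it loses more than $t_0/(2m)-1=\Omega(m/\log^2m)$. Some fixed choice of the $p_i$ attains this probability. ■

## V. Lower Bounds with a Known Traffic Law

The factor $\omega$ and one logarithm in Theorem 1 are necessary.

*Theorem 4:* There is a constant $\Delta_0$ such that, for all integers $k\ge\Delta\ge\Delta_0$, there is a network with $N=k(\Delta+1)$, $\omega=\Delta$ and $M\le N^2$ on which every causal router loses $\Omega(\omega\log N)$ slots with probability at least $1/2$, even if it knows the traffic law.

*Proof:* Take $k$ stars. Each center generates one unit per slot and is linked to $\Delta$ leaves. Each leaf generates Bernoulli$(1/2)$ traffic and is linked to $B$.

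Let $q$ be a large constant integer, and let $L$ be the least multiple of $q$ that is at least $\ln N$. Put

$$T_0=\Delta^2L,\qquad r=\sqrt\Delta\,L,\qquad n=T_0/q,\qquad\ell=\Delta L/q .$$

Give every leaf the energy $T_0/2+\Delta L+r$.

By Hoeffding's inequality, the following holds with probability $1-O(1/N)$. No leaf generates more than $T_0/2+\Delta L$ by time $T_0$. At both times $t=T_0$ and $t=T_0-n$, the mean volume generated by the leaves of each star is within $r$ of $t/2$. On this event $T^*\ge T_0$.

Suppose also that the router is alive at time $T_0-n$. Then the mean residual energy of the leaves in each star is at most $n/2+\ell+2r$. This is at most $n/2+3\ell/2$ when $\Delta\ge16q^2$.

In each star, choose a leaf with the least residual energy. That leaf fails within the next $n-\ell$ slots if its own traffic exceeds its mean by more than $2\ell$. By the standard lower estimate for binomial tails, this has probability at least $c\exp(-C\ell^2/n)=c\exp(-CL/q)$, where $c$ and $C$ are absolute constants. For $q\ge4C$, this probability is $\Omega(N^{-1/4})$.

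These events are conditionally independent over the $k\ge\sqrt{N/2}$ stars. For large $\Delta_0$, one of them occurs with probability at least $0.9$, and then $T<T_0-\ell$. ■

Finally, the assumption of fixed transmit powers cannot simply be dropped.

*Theorem 5:* Let the cost per transmitted unit be a positive, continuous, strictly increasing function of distance, as in [1]. For every large $U$ divisible by $4$, there is a planar network with $\bar T=U$, consisting of two Bernoulli$(1/2)$ sources and one relay, on which every causal router loses at least $\sqrt U/2$ slots with probability bounded away from zero.

*Proof:* Place the sources $a,b$ at $(\pm1,0)$, the base station at $(0,1)$, and the relay at $(0,1-\zeta)$. Normalize the cost from a source to $B$ to $1$. Choose $\zeta$ so that the cost from a source to the relay is $1-\kappa$, where $\kappa=20/\sqrt U$. The link between $a$ and $b$, if available, costs more than $1$.

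Give the relay just enough energy to receive $U/2$ units and pass them to $B$, which is its nearest neighbor. Give each source the energy $U/2-5\sqrt U$. Then $\bar T=U$.

Let $Y_v(t)$ be the volume of its own data that source $v$ has sent directly to the relay by time $t$. Then $Y_a+Y_b\le U/2$, and $v$ has spent at least $G_v(t)-\kappa Y_v(t)$.

With probability at least $0.9$, both $G_a(U/2)$ and $G_b(U/2)$ are within $\sqrt U$ of $U/4$. Condition on such a history. Put $v=b$ if $Y_a(U/2)\ge U/8$, and $v=a$ otherwise, and let $v'$ be the other source. By the central limit theorem, the event

$$U/2+3.5\sqrt U\le G_v(U)\le U/2+4\sqrt U,\qquad G_{v'}(U)\le U/2-5\sqrt U$$

has conditional probability bounded away from zero. On this event $T^*\ge U$, since a clairvoyant router can give the whole relay to $v$.

For the causal router, either choice of $v$ implies $Y_v(t)\le3U/8+5\sqrt U\le0.4U$ for $t\le U$. If the router is alive at time $t\le U$, then $v$ has spent at least $G_v(U)-(U-t)-8\sqrt U$. This exceeds its battery when $U-t<\sqrt U/2$. ■

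## VI. Related Work

The lifetime LP is due to Chang and Tassiulas [2]. The weights used here, and the question of variable and imprecisely known rates, come from Hou and Shi [1]. Li, Harms and Holte [4] compute traffic-oblivious energy-aware routings, whose guarantees are multiplicative.

For general online allocation, Devanur et al. [3] obtain a relative error $\varepsilon$ with budgets of order $\varepsilon^{-2}$ times a logarithm of the number of resources. Their algorithm learns in stages of doubling length, as our learning rule does. Ghuge, Singla and Wang [10] obtain a $(1-\varepsilon)$-approximation from a single sample, and show that budgets of the above order are necessary in general. Theorem 1 exploits the flow structure to replace $\varepsilon^{-2}$ by $\varepsilon^{-1}$ for the lifetime objective: its expected loss is at most $\varepsilon\bar T$ once $\bar T$ exceeds a constant times $\varepsilon^{-1}\omega\log^2M$.

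The closest work concerns regret that is bounded independently of the horizon. This line includes Arlotto and Gurvich [5], Bumpensanti and Wang [6], and Vera and Banerjee [7]. Balseiro and Xia [8] treat max-min objectives, and Li and Zhang [9] treat unknown arrival probabilities. Bounded loss for a fixed instance is therefore a known phenomenon. The constants in these results depend on the instance, and [9] notes that they can be exponential in the number of resources. To our knowledge, the polylogarithmic bound for all topologies in Theorem 1 and the separation in Theorem 3 are new.

We borrow several ideas from this line. Comparing with a clairvoyant router that takes over midway is the compensated coupling of [7]. Infrequent re-solving with thresholds appears in [6] and [8]. Planning on simulated futures is used by Besbes, Kanoria and Kumar [11]. The moment matching in Theorem 3 follows lower bounds for estimating nonsmooth functionals [16], and the swapping in Lemma 4 is classical symmetrization. The new step is the link-indexed comparison (B), together with its use in Lemma 3.

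Polylogarithmic additive bounds are known for graphical two-choice allocation, by Bansal and Feldheim [12], with a sharper analysis by Okechukwu [13]. Those results concern one hop, identical bins and uniform arrivals on a regular graph. They hold at every time, whereas ours concern the end of the lifetime. For irregular graphs, Bansal et al. [14] obtain a multiplicative $O(\log\log n)$ guarantee.

## VII. Conclusions

We studied the lifetime that causal routing loses against a clairvoyant router, for fixed-power networks with independent bounded traffic events. For bounded degrees and mean rates between positive constants, fixed weights can lose $\Omega(\sqrt{\bar T})$ slots. Adaptive routing without a trace has a worst-case loss of order $N$ up to logarithmic factors. With one trace, the loss is $O(\log^2N)$. The last two bounds do not depend on the batteries, and per-link power control rules out any such uniform bound.

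We have not closed the logarithmic gap between Theorems 1 and 4. Traffic with long-range dependence is also not covered.
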